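# Forest Harvesting and Minimum Cuts on a Grid: Linear Time for Integer Weights up to $n^{1/(\log\log n)^2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Pathria studied two one-stage harvesting problems. One penalizes adjacent cutover cells, and the other rewards borders between cutover land and old growth. They reduced both to *Generalized Independent Set*, and solved them on a grid of $n$ cells in $O(n^2\log n)$ time by a minimum cut. Later work on planar flows lowered the bound to $O(n\log^3 n/(\log\log n)^2)$.

We give a faster deterministic exact algorithm for rectangular grids with integer data of absolute value at most $M$ and nonnegative border weights. On a word RAM it takes $O(n)$ time, which is optimal, whenever $M\le n^{O(1/(\log\log n)^2)}$. For every $M$ it takes $O(n\log\log(nM))$ time. The same bounds hold for a minimum cut in a directed grid with integer capacities and any number of sources and sinks.

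**Additional Keywords:** forest harvesting, generalized independent set, planar minimum cut, Monge matrix

## Introduction

A forest manager has divided a tract into cells and must decide which of them to cut. Each cell has a timber value, while the worth of the remaining habitat depends on how cut and uncut cells adjoin. Hochbaum and Pathria (1997) showed that two models of this decision can be solved exactly on a grid. We ask whether they can be solved in the time it takes to read the data.

The machine model matters at this level of precision. We assume that the data are integers of absolute value at most $M\ge2$. Time is measured on a standard word RAM with words of $\Theta(\log(nM))$ bits, enough to hold one weight or one address.

**Problem 1: Avoiding Adjacent Cutover Regions.** Cutting cell $v$ earns $H_v$, and cutting both cells at a border $e$ costs $C_e\ge0$.

**Problem 2: Harvesting with Edge Effects.** Cutting cell $v$ earns $H_v$, and leaving it earns $U_v$. A border $e$ earns $B_e\ge0$ if exactly one of its cells is cut. This model goes back to Hof and Joyce (1992).

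Both problems lead to a directed planar network with many sources and sinks. Borradaile et al. (2017) find a maximum flow in such a network in $O(n\log^3n)$ time, and Gawrychowski and Karczmarz (2018) improve this to $O(n\log^3n/(\log\log n)^2)$. These are the closest earlier results known to us. Unlike ours, they allow real capacities and any planar graph. For general networks with integer data, there is a deterministic almost-linear algorithm (van den Brand et al. 2023) and a randomized one that is linear up to polylogarithmic factors (Wice 2026). Planar networks with only one source and one sink can be solved in $O(n\log n)$ time (Borradaile and Klein 2009), in $O(n\log\log n)$ time if undirected (Italiano et al. 2011), and in $O(n)$ time if capacities are unit (Eisenstat and Klein 2013).

We solve both problems on a rectangular grid, deterministically, in time
$$O\!\left(n+n\log\log(nM)\sqrt{\frac{\log M}{\log(nM)}}\right).\tag{1}$$
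This is $O(n)$ for $M\le n^{O(1/(\log\log n)^2)}$, and $O(n\log\log n)$ for all polynomially bounded $M$.

The algorithm joins rectangles in pairs. Small rectangles are joined exactly, by updates that can be applied to many numbers in one machine step. Large rectangles are joined approximately, without reading most of their cells, by means of a sparse model of the flows they can carry.

Several ingredients come from earlier work. The description of planar flows by potentials is due to Hassin (1981) and Miller and Naor (1995), and the use of Monge boundary distance matrices to Fakcharoenphol and Rao (2006). Balancing a separator one node at a time follows Borradaile et al. (2017), and pieces of polylogarithmic size follow Italiano et al. (2011). Axiotis et al. (2021) repeatedly approximate residual pieces by networks. We also use table lookup (Arlazarov et al. 1970) and exponential costs (Garg and Könemann 2007). For the related problem of planar shortest paths with negative lengths, an $O(n\log n)$ algorithm using distance tables appears in the preprint [18].

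We first state the graph problem and reduce it to a condition on each rectangle of a recursive division. We then show how to meet this condition for small rectangles and for large ones. Finally we return to the two harvesting problems.

## Formal Description of the Problem

The forest is a rectangle of $n\ge2$ cells. Its graph $G=(V,E)$ has a vertex for each cell and an edge for each *border*, that is, each side shared by two cells. Both harvesting models are cases of the following problem of Hochbaum and Pathria.

**Problem Name:** *Generalized Independent Set on a Grid*

**Instance:** *A rectangular grid $G=(V,E)$, integer weights $W_v$ with $|W_v|\le M$, and integer penalties $P_e$ with $0\le P_e\le M$.*

**Optimization Problem:** *Find $S\subseteq V$ maximizing*
$$\mathsf{GIS}(S)=\sum_{v\in S}W_v-\sum_{e=\{u,v\}\in E:\ u,v\in S}P_e .$$

Put $L=\lceil\log_2(nM)\rceil$. The notation $\tilde O$ hides a fixed power of $L$.

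## Minimum Cuts and the Division into Regions

### The Network

We use the reduction of Hochbaum and Pathria, with an extra node on each border. Color the cells as a checkerboard, with classes $V_1$ and $V_2$, and form this network.

**Nodes:** The cells and the borders. The supply $w_v$ is $W_v$ on $V_1$, is $-W_v$ on $V_2$, and is $0$ on borders.

**Arcs:** For a border $e=\{u,v\}$ with $u\in V_1$, the arcs $(u,e)$ and $(e,v)$ have capacity $P_e$. Their reverses have capacity $0$.

Write $c$ for capacity. For a set $Z$ of nodes, let
$$f(Z)=c(Z,\bar Z)-w(Z),\qquad S(Z)=(Z\cap V_1)\cup(V_2\setminus Z).$$
With its node placed optimally, a border contributes $P_e$ to the cut if both its cells are in $S(Z)$, and $0$ otherwise. Hence $\mathsf{GIS}(S(Z))\ge W(V_2)-f(Z)$, with equality for that placement. It therefore suffices to minimize $f$.

A *flow* is an antisymmetric function $x\le c$ on the arcs. It need not be conserved. Its residual capacities are $c_x=c-x$, and the *excess* at $v$ is $\xi(v)=w_v-\sum_u x(v,u)$, with positive and negative parts $\xi^+,\xi^-\ge0$. We have $f(Z)=c_x(Z,\bar Z)-\xi(Z)$. Thus $f$ differs by a constant from
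$$\mathrm{gap}(Z)=c_x(Z,\bar Z)+\xi^+(\bar Z)+\xi^-(Z).$$

### Regions and Defects

Split the forest into two *halves* by dividing its longer side as evenly as possible, and continue down to single cells. The fewer than $2n$ rectangles that arise are the *regions*. For a region $R$ with $|R|$ cells we use three terms.

- Its *ports* are the borders with exactly one cell in $R$.
- Its *interior* $R^\circ$ consists of its cells and the borders between them.
- Its *seam* $I_R$ consists of the borders between its halves. The seam of a single cell is that cell.

The seams partition the nodes. An arc belongs to $R$ if its cell does.

A region has $O(\sqrt{|R|})$ ports. Indeed, suppose that one of its sides consists of $h$ ports. The last division parallel to that side split a length of at least $h$, so $|R|\ge h^2/3$. Also, a half has between one third and two thirds of its parent's cells, so regions with sizes in $[y,3y/2)$ are disjoint. Consequently, for $y\ge2$ and fixed $0<\nu<1$,
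$$\sum_{|R|\le y}|R|=O(n\log y),\qquad \sum_{|R|\ge y}|R|^\nu=O(ny^{\nu-1}).\tag{2}$$

**Definition:** The *defects* of $R$ under the flow $x$ are
$$\alpha_R=\min_{Z\subseteq R^\circ}\big[c_x(Z,\bar Z)+\xi^+(I_R\setminus Z)+\xi^-(I_R\cap Z)\big],$$
$$\beta_R=\min_{Z\subseteq R^\circ}\big[c_x(\bar Z,Z)+\xi^-(I_R\setminus Z)+\xi^+(I_R\cap Z)\big].$$

By the max-flow min-cut theorem, $\alpha_R$ is the most that can be sent in the residual network of $R$ from the positive excesses on the seam to the negative ones and the ports. Likewise, $\beta_R$ is the most that can be sent to the negative excesses on the seam from the positive ones and the ports.

Neither $c_x(Z,\bar Z)-\xi(Z)$ nor $c_x(\bar Z,Z)+\xi(Z)$ depends on $x$. It follows that
$$\alpha_R-\xi^+(I_R)\ \text{ and }\ \beta_R-\xi^-(I_R)\ \text{ depend only on the excesses on }R^\circ\setminus I_R.\tag{3}$$

**Lemma 1** *Given a flow under which every defect is at most $1/(52n^2)$, a minimizer of $f$ can be found in $O(n)$ time.*

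**Proof:** The minimum gap is the value of a maximum residual flow from all positive to all negative excesses. Decompose this flow into paths, and consider a path from $I_R$ to $I_{R'}$.

If $R'$ is not a proper subregion of $R$, the path ends in $I_R$ or outside $R^\circ$. Stop it at its first port of $R$, if any, and charge it to $\alpha_R$. Otherwise the path starts outside the interior of $R'$. Keep the part from its last port of $R'$ onward, and charge it to $\beta_{R'}$. The paths charged to a defect form a flow of the kind that it measures. So the minimum gap is at most the sum of the defects, which is at most $\theta=1/(13n)$.

Let $Z$ be the set reachable from nodes of excess above $\theta$ along arcs of residual capacity above $\theta$. Any minimizer $Z^*$ contains $Z$, because $\mathrm{gap}(Z^*)\le\theta$. Hence $\xi^-(Z)\le\theta$. There are at most $8n$ arcs and $3n$ nodes, so $\mathrm{gap}(Z)\le(11n+1)\theta<1$. Thus $f(Z)-f(Z^*)<1$, and $f$ is integer valued. ■

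We process each region after its halves. Once $R$ is processed, the excesses on $R^\circ$ will never change, so by (3) neither will its defects.

### Potentials

The *dual graph* $R^*$ has the corners of the cells of $R$ as vertices. Take a cell $v$ of $R$ and a side running clockwise from $p$ to $q$. If the side is a border $e$, add an arc $p\to q$ of length $c_x(e,v)$ and an arc $q\to p$ of length $c_x(v,e)$. If it lies on the outline of the forest, give both arcs length $0$.

A potential $\phi$ is *feasible* if $\phi(q)-\phi(p)$ is at most the length of every arc $p\to q$. To *apply* $\phi$ is to increase $x(e,v)$ by $\phi(q)-\phi(p)$ for each side as above.

Applying feasible potentials produces exactly those changes of flow in $R$ that preserve all excesses on $R^\circ$. To see this, read a change as a function on directed sides. Conservation at a border says that its two cells assign it the same value, and conservation at a cell says that the sum around the cell is zero. On a rectangle, these functions are precisely the potential differences.

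Let $\partial R$ be the set of ends of ports of $R$, in clockwise order, and let $D_R$ be the matrix of distances in $R^*$ between them. Applying $\phi$ changes $D_R(p,q)$ to $D_R(p,q)+\phi(p)-\phi(q)$.

We use two standard facts about distances $d$ in a strongly connected graph without negative cycles. First, call $\phi$ feasible on a nonempty vertex set $X$ if $\phi(q)-\phi(p)\le d(p,q)$ for $p,q\in X$. It then extends to a feasible potential by
$$\phi(z)=\min_{p\in X}\,[\phi(p)+d(p,z)].\tag{4}$$
Second, suppose the graph is plane and $p,p',q,q'$ occur in this order around its outer face, in either direction, with consecutive ones allowed to coincide. Paths from $p$ to $q$ and from $p'$ to $q'$ must meet, so
$$d(p,q')+d(p',q)\le d(p,q)+d(p',q').\tag{5}$$

## Joining Small Regions

Let $r=L^{c_0}$, where the constant $c_0$ is chosen later. A region is *small* if it has at most $r$ cells, and *large* otherwise. A maximal small region is a *block*. In this section we make the defects of all small regions zero. At first we record only $D_R$ and the flows at the ports of each processed region.

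### Balancing a Seam

A single cell sends out its supply, or draws in its demand, until either its excess is zero or the relevant arcs are saturated. Its defects are then zero.

Now let $R$ have processed halves $R_1,R_2$. Let $z_0,\dots,z_t$ be the corners along the seam, clockwise around $R_1$, and let $e_i$ be the border from $z_{i-1}$ to $z_i$. Write $a_i$ and $b_i$ for the copies of $z_i$ in $R_1^*$ and $R_2^*$. Applying a potential $\phi$ on these two graphs lowers $\xi(e_i)$ by $g_i-g_{i-1}$, where $g_i=\phi(a_i)-\phi(b_i)$.

We can prescribe $g_i$ by adding a *tie*: an arc $b_i\to a_i$ of length $g_i$ and an arc $a_i\to b_i$ of length $-g_i$. Let $d_i$ denote distance when ties $0,\dots,i$ are present. Set $g_0=0$. For $i=1,\dots,t$, let $g_i$ be the point of
$$[-d_{i-1}(a_i,b_i),\ d_{i-1}(b_i,a_i)]$$
nearest to $g_{i-1}+\xi(e_i)$, where $\xi$ is the excess before the join. By (4), this interval consists of exactly the values compatible with the earlier ties, so no negative cycle arises. Finally, apply any potential that is feasible with all the ties present.

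**Lemma 2** *The resulting flow has $\alpha_R=\beta_R=0$.*

**Proof:** Suppose $e_i$ has positive excess afterwards, and a residual path in $R$ leads from it to a port of $R$ or to some $e_j$ with $j>i$. Send a small amount along this path. The excesses on $R_1^\circ$, on $R_2^\circ$ and at $e_1,\dots,e_{i-1}$ do not change. So the new flow also comes from feasible potentials on the halves. Shift one of them to respect tie $0$. They then respect ties $1,\dots,i-1$ and give a value of $g_i$ nearer to its target, a contradiction.

In the same way, no residual path reaches an $e_i$ of negative excess from a port or from a later seam border. Together these statements exclude every path counted by either defect. ■

### Maintaining the Distances

List $\partial R_1$ clockwise from $a_1$, followed by $\partial R_2$ clockwise from $b_0$:
$$X_1=(a_1,\dots,a_t,\dots,a_0,\ b_0,\dots,b_t,\dots,b_1).$$
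Let $k=|X_1|=O(\sqrt{|R|})$, and write $\preceq$ for the order of the list. For $i<t$, obtain $X_{i+1}$ from $X_i$ by deleting its two ends $a_i,b_i$. Draw the halves slightly apart, with the ties across the gap. Just before tie $i$ is added, $X_i$ lies in order on the outer face.

Fix $i$ and abbreviate $a=a_i$, $b=b_i$, $d=d_{i-1}$. Put $u(p)=d(p,a)-g_i$ and $v(q)=d(b,q)$.

**Lemma 3** *For $p\preceq q$ in $X_i$ we have $d_i(p,q)=\min\{d(p,q),\,u(p)+v(q)\}$. If the entry $(p,q)$ strictly decreases, then so does every entry $(p',q')$ on $X_i$ with $p'\preceq p$ and $q\preceq q'$. The symmetric statements hold for $p\succeq q$.*

**Proof:** A simple path uses at most one arc of the new tie. By (5) and the choice of $g_i$,
$$d(p,b)+g_i+d(a,q)\ge d(p,q)+d(a,b)+g_i\ge d(p,q).$$
So the arc $b\to a$ does not help, which gives the formula. Two more applications of (5) give
$$d(p,q)-v(q)\le d(p,q')-v(q'),\qquad d(p,q')-u(p)\le d(p',q')-u(p').$$
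Hence $d(p,q)-u(p)-v(q)\le d(p',q')-u(p')-v(q')$. ■

The changed entries thus lie beyond a staircase and have a short description. We only have to trace the staircase, and we can do so many entries at a time.

Dual lengths are at most $M$, and $|g_i-g_{i-1}|\le2M$. We normalize potentials to vanish at one vertex. All numbers in this section are then integers of $\ell=O(\log(rM))$ bits.

A *chunk* is a vector of $s$ such numbers, and a *tile* is an $s\times s$ matrix of them. We need a fixed list of operations, each on a constant number of chunks, tiles, numbers and indices. They form the tile $u(p)+v(q)$, take entrywise sums, minima and comparisons within given index ranges, find the minimum of a chunk, and read or write one row or column.

Choose $s$ as large as possible so that the input of each operation has at most $\frac12\log_2n$ bits. Tables built in $O(n)$ time then perform each operation in constant time. If no such $s\ge1$ exists, take $s=1$ and use ordinary arithmetic. In either case
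$$s=\Theta\big(1+\sqrt{(\log n)/\ell}\,\big).\tag{6}$$
Matrices are passed between regions as rows of chunks.

**Lemma 4** *A small region can be processed in $O(k^2/s+k)$ time.*

**Proof:** Within a half, $d_0$ is the matrix of that half. Between the halves it is the sum of a distance to $z_0$ and a distance from $z_0$. Each row of $d_0$ on $X_1$ can therefore be assembled and written into tiles in $O(k/s+1)$ time.

We describe how to maintain the upper triangle; the lower one is symmetric. Entries outside $X_i$ are ignored at step $i$. Each row of tiles is kept as a stack of records, with the rightmost on top. A record is either one explicit tile, or a run of tiles whose entries are $u(p)+v(q)$ for the stored vectors of one step.

Tiles that have left $X_i$ are trimmed from the tops. The last column can be read from the tops of the stacks, and the first row from a single stack. The lower triangle supplies the first column and last row. This gives $g_i$, $u$ and $v$ in $O(k/s+1)$ time.

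Call a tile *touched* if one of its entries decreases. By Lemma 3, the touched tiles in a row form a suffix, and these suffixes grow as we move upward. Moreover, in a tile strictly above and to the right of a touched tile, all entries decrease.

Visit the rows of tiles from bottom to top. In each, remove the tiles strictly to the right of the first touched tile of the row below, if there is one. Then pop and update single tiles until an untouched tile is met or the row is exhausted. Push these back explicitly, followed by one run for the removed tiles.

The number of tiles examined individually telescopes to $O(k/s+1)$ per step, as does the number of records pushed. Each record is removed at most once. All $t\le k$ steps thus take $O(k^2/s+k)$ time. After step $i$ we save the columns $d_i(\cdot,a_i)$ and $d_i(\cdot,b_i)$.

To find a feasible potential, start with $\phi=d_t(a_t,\cdot)$ on $X_t$. For $i=t-1,\dots,1$, extend it from $X_{i+1}$ to $X_i$ by (4), using the saved columns of $d_i$. This is legitimate because $d_{i+1}\le d_i$, and the extension respects tie $i$. Each extension takes $O(k/s+1)$ time.

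The values of $\phi$ give the new flows at the ports. After $\phi$ is applied, every tie has reduced length zero in both directions, which amounts to identifying $a_i$ with $b_i$. Hence $D_R(p,q)=d_t(p,q)+\phi(p)-\phi(q)$. Since $\partial R$ is obtained from $X_t$ by deleting at most four entries, this matrix can be written in $O(k/s+1)$ time per row. ■

**Corollary 1** *In $O(n+(n\log r)/s)$ time we can compute an explicit integer flow under which every small region has zero defects, together with $D_Q$ for every block $Q$.*

**Proof:** Lemmas 2 and 4, with (2), give everything except the explicit flow. We recover it from the top down.

A region $R$ receives a function $\psi$ on $\partial R$ that is feasible for its recorded matrix and specifies the required change in its recorded port flows. A block receives $\psi=0$ and passes its saved $\phi$ to its halves. For any other small region with more than one cell, $\phi+\psi$ is feasible for $d_t$ on $\partial R$. Extend it to $X_t$ by (4), then to $X_1$ as in Lemma 4, and pass the two restrictions to the halves. The ties hold, so the excesses on the seam are as prescribed. At a single cell, $\psi$ determines the flow on its arcs.

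This costs no more than the upward pass. Within a block, the excesses and port flows are the recorded ones, and these determine $D_Q$. ■

## Joining Large Regions

We will compute no further distance matrices. Instead, each block $Q$ keeps its matrix and the sum $\pi_Q$ of the potentials applied since on $\partial Q$. Any current entry of $D_Q$, and any current port flow, is available in constant time.

Multiply all supplies, capacities and flows by $K=2^{c_1L}$, for a large constant $c_1$. Flows will stay integral in the new units. Let $\Delta_{\max}=2^{O(L)}$ be a power of two exceeding twice the sum of all capacities and absolute supplies. The *scales* are $0,1,2,4,\dots,\Delta_{\max}$. The powers of $L$ hidden in this section do not depend on $r$.

We use four known deterministic algorithms.

1. The row and column minima of a Monge matrix can be found in time linear in its number of rows plus columns, given constant-time access to its entries (Aggarwal et al. 1987).
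2. Suppose a digraph with a fixed source is built by a known sequence of $m\le2^{O(L)}$ arc insertions, with nonnegative integer lengths at most $2^{O(L)}$. After $\tilde O(m)$ preprocessing, the distance from the source to any vertex in any version can be estimated from above, within a factor $3/2$, in $\tilde O(1)$ time (Górkiewicz and Karczmarz 2025, Theorem 1.3).
3. A minimum cost flow on $m$ arcs, with integer data of absolute value at most $2^{O(L)}$, can be found in $\tilde O(m^{1+o(1)})$ time (van den Brand et al. 2023, Theorem 1.1).
4. Single-source distances in a planar digraph with nonnegative lengths can be found in linear time (Henzinger et al. 1997).

### A Sparse Dual Graph

**Lemma 5** *Let $R$ be a half of a large region. In $\tilde O(|R|/\sqrt r)$ time we can build a digraph $\Gamma$ with nonnegative integer lengths that contains $\partial Q$ for each block $Q\subseteq R$. Distances in $\Gamma$ between these corners are at least their distances in $R^*$ and at most six times as large.*

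**Proof:** For each block, halve the list $\partial Q$ recursively. Every off-diagonal entry of $D_Q$ lies in a submatrix $D$ whose rows and columns are sibling intervals. Order its rows clockwise and its columns counterclockwise. Then (5) gives the Monge inequality
$$D(i,j)+D(i',j')\le D(i,j')+D(i',j)\qquad(i<i',\ j<j').$$
Compute the row and column minima of $D$.

Fix a scale $\Delta$, and call a column *active* if its minimum is at most $\Delta$. For an active column $j$ with $j_1<j<j_2$, we claim that
$$D(i,j)\le\max\{D(i,j_1),D(i,j_2)\}+\Delta.\tag{7}$$
Choose $i'$ with $D(i',j)\le\Delta$. If $i'>i$, use the Monge inequality on columns $j,j_2$. If $i'<i$, use it on columns $j_1,j$. Entries are nonnegative, so the claim follows; it is immediate if $i'=i$.

Take a row $i$ whose minimum is at most $\Delta$. By binary search to the right from that minimum, find an active column $j_2$ with entry at most $2\Delta$ such that the next active column, if any, has entry above $2\Delta$. Find $j_1$ on the left in the same way. By (7), the interval $[j_1,j_2]$ contains every entry of the row that is at most $\Delta$, and all its active columns have entries at most $3\Delta$.

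Build a balanced binary tree whose leaves are the active columns, with arcs of length zero directed toward the leaves. Join $i$, by arcs of length $3\Delta$, to the $O(L)$ subtrees that make up its interval.

Let $\Gamma$ be the union of these graphs over all scales, submatrices and blocks. No route through a tree is shorter than the entry it represents, and the least scale covering an entry supplies a route at most six times as long. A path in $R^*$ passes from a block $Q$ to a block $Q'$ only at a corner of $\partial Q\cap\partial Q'$, so the distance bounds follow. There are $O(|R|/r)$ blocks, each taking $\tilde O(\sqrt r)$ time. ■

### A Sparse Model of a Region

Let $R$ be as in Lemma 5, and number its ports $1,\dots,k$ clockwise. Let *point* $i$ be the clockwise end of port $i$, with point $0$ a second name for point $k$. Write $d(i,j)$ for the distance in $R^*$ between points.

A *through flow* is a flow in the residual network of $R$ that is conserved on $R^\circ$. Its *profile* is $(\phi_0,\dots,\phi_k)$, where $\phi_i$ is the net amount entering at ports $1,\dots,i$. Any stretch of perimeter between consecutive ports has length zero both ways. So the profile is the restriction of a feasible potential, and
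$$\phi_j-\phi_i\le d(i,j).\tag{8}$$

A *budgeted network* is a digraph whose arcs are covered by sets $A$, called *groups*, each with a nonnegative integer budget $u_A$. Its *size* is $\sum_A|A|$. A nonnegative flow $y$ *obeys* the budgets if $y(A)\le u_A$ for every group.

**Lemma 6** *In $\tilde O(|R|/\sqrt r)$ time we can build a budgeted network of size $\tilde O(k)$, on the ports of $R$ and some extra nodes, with the following properties. Flows in it are required to be conserved at the extra nodes.*

*(a) The profile of every through flow is the profile of a flow obeying the budgets.*

*(b) The profile of every flow obeying the budgets satisfies $\phi_j-\phi_i\le\gamma\,d(i,j)$ for all $i,j$, where $1\le\gamma=\tilde O(1)$.*

**Proof:** We first handle traffic from a port $\sigma$ to a port $\tau>\sigma$. One unit of it adds $1$ to $\phi_j$ for $\sigma\le j<\tau$, and $0$ elsewhere.

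*Zones.* Add a source to $\Gamma$, and insert arcs of length zero from it to the points $0,1,\dots,k$ in turn. The second cited algorithm estimates $\min_{h\le i}d(h,j)$ from above within a factor $9$.

For each point $j$ and scale $\Delta$, binary search gives an index $j^-\le j$ whose estimate is at most $9\Delta$, while that of $j^--1$ exceeds $9\Delta$ or $j^-=0$. Inserting the points in reverse order gives $j^+\ge j$ similarly. Then:

- if $d(i,j)\le\Delta$, we have $j^-\le i\le j^+$;
- we have $d(h,j)\le9\Delta$ for some $h\le j^-$, and for some $h\ge j^+$.

The two *zones* of $(j,\Delta)$ are
$$\{(\sigma,\tau):j^-<\sigma\le j<\tau\}\quad\text{and}\quad\{(\sigma,\tau):\sigma\le j<\tau\le j^+\}.$$

*Rectangles.* Halve the list of ports recursively. This partitions the pairs $\sigma<\tau$ into classes $Y_1\times Y_2$, where $Y_1,Y_2$ are sibling intervals. A zone of $j$ meets a class only if $j,j+1\in Y_1\cup Y_2$, so it meets $O(L)$ classes. Call a nonempty intersection a *trace*.

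Within a class, at least one of the conditions $\sigma\le j$ and $j<\tau$ holds for all pairs. So a trace either restricts only one coordinate, or is a quadrant of one of the two types
$$\{\sigma>j^-,\ \tau>j\},\qquad\{\sigma\le j,\ \tau\le j^+\}.$$
Keep all traces that restrict only one coordinate. For each class, scale and quadrant type, keep only the inclusion-maximal quadrants. Their corners lie on a monotone staircase.

Picture the pair $(\sigma,\tau)$ as the unit square with upper right corner $(\sigma,\tau)$. Quarter each class recursively, stopping at any rectangle with no kept quadrant corner strictly inside. At depth $h$, a staircase meets $O(2^h)$ of the rectangles. There are $O(L)$ staircases and $O(L)$ depths, so the final rectangles of a class have total side length $\tilde O(|Y_1|+|Y_2|)$. Over all classes this is $\tilde O(k)$. On a final rectangle, membership in a kept trace depends on at most one coordinate.

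*Arcs.* For each final rectangle $Y_1'\times Y_2'$, create a hub, with an arc from each $\sigma\in Y_1'$ and an arc to each $\tau\in Y_2'$. The *shadows* of these arcs are $\{\sigma\}\times Y_2'$ and $Y_1'\times\{\tau\}$. Every pair now has a unique route of two arcs. For a kept trace $T$, let $A(T)$ be the set of arcs whose shadows lie in $T$. By the previous paragraph, a pair lies in $T$ if and only if its route uses an arc of $A(T)$.

*Groups.* Describe a shadow by the four ends of its two intervals. Containment in $T$ confines each of these four numbers to an interval. Splitting the intervals into dyadic ones partitions $A(T)$ according to $O(L^4)$ four-dimensional dyadic boxes.

Make a group of the arcs in each box that is used. Give it budget $18\Delta$, where $\Delta$ is the least scale of a kept trace using it. Also make each arc a group by itself, with budget $\Delta_{\max}$. An arc lies in $O(L^4)$ dyadic boxes, so the size is $\tilde O(k)$. Given the zones, the whole construction takes $\tilde O(k)$ time by sorting, and $k=O(|R|/\sqrt r)$.

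Traffic with $\sigma>\tau$ is handled by a second copy of the construction, with the ports numbered in reverse. This replaces $\phi_i$ by $-\phi_{k-i}$ and $d(i,j)$ by $d(k-j,k-i)$, so it uses $\Gamma$ with its arcs reversed.

*Property (a).* Decompose the through flow into paths between ports, discard cycles, and send each path's amount along its two-arc route. The paths whose pairs lie in a given zone form a through flow by themselves. For the point $h$ supplied above on the appropriate side, their total is $\phi_j-\phi_h$ in their own profile. By (8) this is at most $9\Delta$. So $A(T)$ carries at most $18\Delta$ for each kept trace $T$ of that zone, and all budgets hold.

*Property (b).* Decompose the flow at the hubs into two-arc routes. Let $\Delta\le2d(i,j)$ be the least scale that is at least $d(i,j)$. A pair $\sigma<\tau$ contributes positively to $\phi_j-\phi_i$ only if $\sigma\le j<\tau$ and either $i<\sigma$ or $i\ge\tau$. Since $j^-\le i\le j^+$, such a pair lies in a zone of $(j,\Delta)$.

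These two zones are covered by $O(L)$ kept traces of scale $\Delta$, each carrying $O(L^4\Delta)$. The second copy is bounded in the same way. Thus $\gamma=O(L^5)$ suffices. ■

### Flows with Budgets

**Lemma 7** *Take a budgeted network of size $m$ with a source and a sink, and a positive integer $F$. Suppose that $m$, $F$ and the budgets are at most $2^{O(L)}$. In $\tilde O(m^{8/5})$ time we can either determine that no flow of value $F$ obeys the budgets, or find a flow $y$ of value at least $F$ with $y(A)\le\kappa u_A$ for all groups, where $1\le\kappa=O(L)$.*

**Proof:** Delete the groups of budget zero and their arcs. Round the other budgets up to powers of two, which costs a factor $2$ in $\kappa$. Give each arc a capacity equal to the least budget of a group containing it.

Start with $y=0$, and write $\lambda_A=y(A)/u_A$ and $\Phi=\sum_A2^{\lambda_A}$. In each iteration, give an arc $a$ the cost $\sum_{A\ni a}2^{\lfloor\lambda_A\rfloor}/u_A$, and find a minimum cost flow $z$ of value $F$. A flow obeying the budgets would cost at most $\Phi$, so report failure if $z$ does not exist or costs more. Otherwise add $\varepsilon z$ to $y$, where $\varepsilon\le1$ is the largest power of two with $\varepsilon z(A)\le u_A$ for all $A$. Stop when the steps $\varepsilon$ sum to at least $1$.

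Since $2^\eta\le1+\eta$ on $[0,1]$, a step multiplies $\Phi$ by at most $1+2\varepsilon$. The steps sum to less than $2$, so $\Phi\le m\exp(4)$ and $\lambda_A\le\log_2m+6$ throughout.

There are $O(\sqrt m)$ steps with $\varepsilon\ge1/(2\sqrt m)$. In any other step, some group has $2\varepsilon z(A)>u_A$. Its $\lambda_A$ rises by more than $1/2$. It also has more than $\sqrt m$ arcs, because $z(A)\le|A|u_A$. There are at most $\sqrt m$ such groups, so there are $O(\sqrt m\log m)$ iterations in all.

Always $\varepsilon\ge1/(2m)$, so all numbers have $O(L)$ bits after denominators are cleared. Each iteration therefore takes $\tilde O(m^{1+o(1)})$ time. ■

### Reducing the Defects

**Lemma 8** *For a large region $R$, both defects can be made at most $K/(52n^2)$ in $\tilde O(|R|/\sqrt r+|R|^{4/5})$ time. Only the flow in $R$ changes, and the excesses on the interiors of its halves are preserved.*

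**Proof:** One round for $\alpha_R$ goes as follows. Build the networks of Lemma 6 for the two halves and identify their common ports, which form $I_R$. Add a source and a sink, with these arcs, each a group by itself:

- from the source to each $e\in I_R$, with budget $\xi^+(e)$;
- from each $e\in I_R$ to the sink, with budget $\xi^-(e)$;
- from each port of $R$ to the sink, with budget $\Delta_{\max}$.

The size is $\tilde O(\sqrt{|R|})$. A residual flow attaining $\alpha_R$ restricts to a through flow in each half. So by Lemma 6(a), some flow of value $\alpha_R$ obeys the budgets. Run Lemma 7 with $F$ equal to each positive scale and keep the largest flow found, or the zero flow if none is found. This gives a flow $y$ of value at least $\alpha_R/2$ that exceeds budgets by a factor of at most $\kappa$.

Let $\phi$ be the profile of $y$ in one half, and let $\Gamma$ be the graph of Lemma 5 for that half. One run of Dijkstra's algorithm computes
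$$\chi(z)=\min_i\left[\frac{\phi_i}{\gamma\kappa}+\mathrm{dist}_\Gamma(i,z)\right].$$
By Lemma 6(b) and the lower bound in Lemma 5, $\chi$ equals $\phi_j/(\gamma\kappa)$ at each point $j$. By the upper bound, $\chi(q)-\chi(p)\le6D_Q(p,q)$ for $p,q\in\partial Q$. As $D_Q$ is integral, $\lfloor\chi/6\rfloor$ is feasible on each $\partial Q$.

Add this function to every $\pi_Q$ in the half. Extended into the blocks by (4), it is a feasible potential on the whole half, so it preserves the interior excesses. Do the same in the other half.

Put $\Lambda=6\gamma\kappa$. Without rounding, the excesses on the seam would change as prescribed by $y/\Lambda$. Since $\Lambda\ge\kappa$, each would move toward zero without passing it, and $\xi^+(I_R)$ would fall by at least $\alpha_R/(2\Lambda)$. Rounding alters each excess by less than $2$, and $|I_R|\le n$. By (3), the new defects satisfy
$$\alpha_R'\le\Big(1-\frac1{2\Lambda}\Big)\alpha_R+2n,\qquad\beta_R'\le\beta_R+2n.$$
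A round for $\beta_R$ is the same, except that the source is joined to the ports of $R$ in place of their arcs to the sink. It gives these inequalities with $\alpha_R$ and $\beta_R$ exchanged.

Perform $\lceil2\Lambda\ln\Delta_{\max}\rceil=\tilde O(1)$ rounds for $\alpha_R$, followed by as many for $\beta_R$. Defects never exceed $\Delta_{\max}$, so both end at $n(c_1L)^{O(1)}$ or less. For a sufficiently large constant $c_1$, this is below $K/(52n^2)$. Lemmas 5, 6 and 7 give the time bound. ■

## Fast Algorithms for the Forest Harvesting Problems

We can now put the two kinds of join together.

**Theorem 1** *Generalized Independent Set on a rectangular grid of $n$ cells, with integer weights $|W_v|\le M$ and integer penalties $0\le P_e\le M$, can be solved exactly by a deterministic word RAM algorithm in time (1). In particular, the time is always $O(n\log\log(nM))$, and it is $O(n)$ when $M\le n^{O(1/(\log\log n)^2)}$.*

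**Proof:** Process the small regions by Corollary 1, and then the large regions, if any, by Lemma 8. By (2), the large regions take $\tilde O(n/r^{1/5})$ time in total. The hidden power of $L$ does not depend on $r$, so we can fix $c_0$ in $r=L^{c_0}$ to make this $O(n)$.

Next extend each $\pi_Q$ into its block by (4), using the lengths defined by the flow of Corollary 1. This is a single-source shortest path problem, with the source placed in the outer face of $Q^*$. Its lengths are nonnegative after a constant is added to $\pi_Q$, so it takes $O(|Q|)$ time.

Applying these potentials gives an explicit flow with the excesses we have computed. By (3), its defects in the original units are at most $1/(52n^2)$. Lemma 1 now yields a minimizer $Z$ of $f$, and $S(Z)$ is optimal.

The total time is $O(n+(n\log r)/s)$, where $\log r=O(\log\log(nM))$. If $M\ge n$, this is (1), because $s\ge1$. If $M<n$, then $\ell=O(\log M+\log\log n)$, and (6) gives
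$$\frac{\log r}{s}=O\!\left(\log\log n\,\sqrt{\frac{\log M+\log\log n}{\log n}}\right)=O\!\left(1+\log\log n\,\sqrt{\frac{\log M}{\log n}}\right).$$
This is again (1). ■

It remains to apply the two reductions of Hochbaum and Pathria.

### Problem 1: Cutover Adjacency

Take $W_v=H_v$ and $P_e=C_e$. The objective is then $\mathsf{GIS}(S)$, so Theorem 1 applies directly. An outright ban on adjacent cuts is modeled by the penalty $M+1$.

### Problem 2: Harvesting with Edge Effects

Credit $B_e$ to each harvested cell at the border $e$, and take back $2B_e$ if both are harvested. The total benefit is then $\sum_vU_v+\mathsf{GIS}(S)$, with
$$W_v=H_v-U_v+\sum_{e\ni v}B_e,\qquad P_e=2B_e.$$
These numbers are at most $6M$ in absolute value, which does not affect (1).

**Corollary 2** *On a rectangular grid with integer data of absolute value at most $M$ and nonnegative border weights, both harvesting problems can be solved deterministically on a word RAM in time (1).*

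## Concluding Remarks

For integer weights up to $n^{1/(\log\log n)^2}$, an optimal layout on a grid can be found in time proportional to the number of cells. The result also covers any minimum cut problem on a directed rectangular grid with integer capacities in which each vertex may be joined to the source and the sink, as in binary image segmentation. Arcs at the source and sink become supplies. A grid arc can be reversed, at the price of changing two supplies, because
$$[v\in Z,\ u\notin Z]=[u\in Z,\ v\notin Z]+[v\in Z]-[u\in Z].$$
Directing all grid arcs from $V_1$ to $V_2$ in this way gives an instance of our problem.

Three issues remain.

1. We have not obtained linear time for all polynomially bounded weights. When $M=n^{\Theta(1)}$, a word holds only a constant number of entries, and the small regions take $O(n\log\log n)$ time. Every other part of the algorithm is linear.
2. The proof needs the ports of each region to lie on one closed curve. Other bipartite cell structures may require regions with holes, and are not covered.
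3. The constants are very large, and the bounds are asymptotic. We make no claim about speed on forests of practical size.

## Appendix 1. A Numerical Example of Balancing a Seam

**Instance:** Take a $2\times2$ grid with cells $1,2$ in the top row and $3,4$ below them. Let $(W_1,W_2,W_3,W_4)=(4,1,4,1)$, let every penalty be $2$, and put $V_1=\{1,4\}$. The halves are the columns, and the seam is $e_1=\{1,2\}$, $e_2=\{3,4\}$.

**Solution:**

1. *Start from processed halves.* Let cell $1$ send two units to $e_1$ and two to cell $3$. Let cell $3$ draw two units from $e_2$, and let cell $4$ send one unit to cell $2$. The only nonzero excesses are $\xi(e_1)=2$ and $\xi(e_2)=-2$.
2. *Choose the ties.* The target for $g_1$ is $2$ and its interval is $[0,1]$, so $g_1=1$. The interval for $g_2$ is $[0,0]$. One unit moves from $e_1$ through cells $2$ and $4$ to $e_2$, leaving excesses $1$ and $-1$.
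3. *Read off the layout.* The set reachable from $e_1$ is $Z=\{e_1,1,2\}$. We harvest $S(Z)=\{1,3\}$, for a value of $6$.
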